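\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Query Complexity of Active Learning\\ for Linear Function Families}
\author{Claude}
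\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labels are often the expensive part of a regression problem, and active learning asks how few of them are enough. For a $d$-dimensional linear family and arbitrary noise, it is known that $O(d/\eps)$ labels give expected square loss within a factor $1+\eps$ of the optimum. The best known bound for an unbiased estimator is $O(d\log d+d/\eps)$. We determine the query complexity together with its constant. For every pool of points and every budget $k\ge d$, we construct in polynomial time an unbiased estimator that reads $k$ labels and has expected excess loss at most $d/(k-d+1)$ times the optimum. Hence fewer than $d+d/\eps$ labels suffice. We prove that this ratio is optimal up to a factor $1-o(1)$ as $k-d\to\infty$, uniformly in $d$, even among adaptive and biased algorithms. The upper bound extends to unknown distributions and needs no assumption on the basis of the family. We also give a simple sequential sampler that has the same accuracy and uses at most $d+d/\eps$ labels in expectation.
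\end{abstract}

\section{Introduction}

In many learning tasks the inputs are cheap, while each label needs an expert, an experiment or a long simulation. An active learner therefore inspects a pool of unlabeled points and pays for the labels of only a few. The number of labels needed for a given accuracy is the query complexity of the task.

The basic case is least squares regression over a $d$-dimensional linear family, with no assumption on the noise. Chen and Price \cite{cp19} showed that $\Theta(d/\eps)$ labels are necessary and sufficient for expected loss $1+\eps$ times the optimum. Chen, Song, Sun, Yin and Zhuo \cite{cssyz23} considered families given by a $\rho$-nearly orthonormal basis. Their main theorem states that $O(d/\eps)$ labels give excess loss $O(\eps(1+\rho d))$ times the optimum.

These results leave two gaps. First, they give the cost only up to a constant factor. For large $d$, the best explicit guarantee we know \cite{cd23} needs more than $37d$ labels to come within a factor two of the optimal loss. Second, their estimators are biased in general, so averaging independent runs need not converge to the best predictor. The best bound we know for an unbiased estimator is $O(d\log d+d/\eps)$ \cite{dwh22}. We therefore ask:
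\begin{center}
{\it How many labels does active regression need, constants included,\\ and does an unbiased estimator need more?}
\end{center}

We show that the answer is $d+(1+o(1))\,d/\eps$ as $d/\eps\to\infty$, with or without unbiasedness. For example, a factor two needs $(2-o(1))d$ labels, and $2d-1$ labels always suffice. Our results are the following.
\begin{itemize}
\item On any pool, $k\ge d$ labels give an unbiased estimator whose excess loss is at most $d/(k-d+1)$ times the optimum (Theorem~\ref{thm:pool_informal}). In particular $O(d/\eps)$ labels suffice for an unbiased estimator, which answers a question raised in \cite{dw18}.
\item For an unknown distribution, we improve the main theorem of \cite{cssyz23} to fewer than $d+d/\eps$ labels and excess ratio arbitrarily close to $\eps$ (Theorem~\ref{thm:main_informal}).
\item We prove an asymptotically matching lower bound for all algorithms (Theorem~\ref{thm:lower_informal}).
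\item We give a sequential unbiased sampler with at most $d+d/\eps$ expected labels and a small cost per label (Theorem~\ref{thm:seq_informal}).
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:preli} sets up the problem. Section~\ref{sec:fixed} states the upper and lower bounds for a fixed budget. Section~\ref{sec:expected} presents the sequential sampler. Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

We group the earlier work by method. The \emph{excess ratio} of an estimator is its expected excess loss divided by the optimal loss.

\paragraph{Sparsification.}
The algorithms of \cite{cp19,cssyz23} use the randomized form \cite{ls18} of the barrier method of Batson, Spielman and Srivastava \cite{bss12}. Chkifa and Dolbeault \cite[Theorem 1.1]{cd23} refined this approach; see also the survey \cite{ku26}. With $k$ labels they obtain the excess ratios
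\begin{align}\label{eq:cd}
\frac{1}{r(1-r^{-1/4})^7}\quad\text{with } r=\frac{k+1}{d},\qquad\text{and}\qquad \frac{1}{(1-\sqrt{(d-1)/k})^2}.
\end{align}
The first already has the right leading constant when $k/d\to\infty$. Our ratio equals $1/(r-1)$. It never exceeds either bound in Eq.~\eqref{eq:cd}, and it is asymptotically sharp also when $k/d$ stays bounded. For $k=2d$ and large $d$, Eq.~\eqref{eq:cd} gives about $11.7$, while the true value tends to $1$.

\paragraph{Unbiased estimators.}
Derezi\'nski and Warmuth \cite{dw18} proved that volume sampling of exactly $d$ points is unbiased with excess ratio at most $d$. This is the case $k=d$ of our bound. For uncorrelated noise of equal variances, volume sampling gives the rate $1/(k-d+1)$ at every $k$ \cite{ab13,dw18}, but it fails to do so for arbitrary labels \cite{dwh18}. Rescaled versions of volume sampling handle arbitrary labels with budgets $O(d\log n+d/\eps)$ on a pool of size $n$ \cite{dcmw19} and $O(d\log d+d/\eps)$ in general \cite{dwh22}.

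\paragraph{Determinantal sampling.}
The denominator $k-d+1$ also occurs in the column subset selection bound of Guruswami and Sinop \cite{gs12}, which builds on \cite{drvw06}. Belhadji, Bardenet and Chainais \cite{bbc20} give related formulas for kernel interpolation. In those works the matrix or kernel to be approximated is known. Our Lemma~\ref{lem:known} is a limiting form of their computations, in which $d$ eigenvalues tend to infinity. The limiting distributions are studied in \cite{tbua23}, and Kozyrev and Osinsky \cite{ko26} use this limit when the remaining eigenvalues are equal. Our contribution here is to use such distributions against labels about which nothing is known.

\paragraph{Sharp constants in related problems.}
Wang and Li \cite{wl26} prove a sharp covariance bound of the same shape as ours for unbiased sparse probability vectors that preserve prescribed moments. In our terms, such a vector estimates one linear functional of the labels, with nonnegative weights. Regression requires $d$ functionals from one common set of labels. Borodow \cite{bor26} studies leading constants when the learner must use unweighted least squares, for fixed $d$ and a growing budget.

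\section{Preliminary}\label{sec:preli}

Section~\ref{sub:dist} describes learning from an unknown distribution. Section~\ref{sub:pool} describes the finite problem to which we reduce it.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\tr[A^\top B]$. For $Q\succ0$, let $\|z\|_Q^2=z^\top Qz$. For an index set $S$, the matrix $A_S$ consists of the rows of $A$ in $S$, and $A_{S,S}$ is the principal submatrix. The complement of $S$ is $\ov S$.

\subsection{Active learning}\label{sub:dist}

A pair $(x,y)$ has distribution $(D,Y)$, with $\E[y^2]<\infty$. Let $\|h\|_D^2=\E_{x\sim D}[h(x)^2]$. The family $\FF$ is a $d$-dimensional linear space of real functions on which $\|\cdot\|_D$ is a norm. Let $f^*\in\FF$ minimize $\E[(y-f(x))^2]$, and let $\OPT$ be the minimum. The loss of $f\in\FF$ is then $\OPT+\|f-f^*\|_D^2$. As in \cite{cp19,cssyz23}, the condition number is
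\begin{align*}
K:=\sup_x\ \sup_{h\in\FF\setminus\{0\}}\ h(x)^2/\|h\|_D^2 .
\end{align*}
The learner sees the points $x_1,\dots,x_n$ of $n$ independent pairs and may request some of their labels.

\subsection{The pool problem}\label{sub:pool}

Here the learner knows a matrix $U\in\R^{n\times d}$ with $U^\top U=I$ and may query entries of a fixed hidden vector $y\in\R^n$. Every design matrix of rank $d$ takes this form after a change of basis. The best coefficient vector is $U^\top y$, with loss $\opt(y):=\|y-UU^\top y\|^2$. Any $\wh\beta\in\R^d$ has loss $\|U\wh\beta-y\|^2=\opt(y)+\|\wh\beta-U^\top y\|^2$.

\begin{definition}[Minimax ratio]
Let $\RR(d,k)$ be the infimum of all $c$ with the following property. For every $n$ and $U$, some randomized and possibly adaptive algorithm makes at most $k$ queries and returns $\wh\beta$ with
\begin{align*}
\E[\|\wh\beta-U^\top y\|^2]\le c\cdot\opt(y)\qquad\text{for all }y\in\R^n .
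\end{align*}
The query complexity $k^*(d,\eps)$ is the least $k$ with $\RR(d,k)\le\eps$.
\end{definition}

Our estimators are linear and choose all their queries in advance.

\begin{definition}[$k$-rule]
A $k$-rule is a matrix $L\in\R^{d\times n}$ that satisfies $LU=I$ and has at most $k$ nonzero columns. The estimate $Ly$ needs only the labels of those columns.
\end{definition}

Running times refer to real arithmetic. We count square roots, symmetric eigendecompositions and biased coin flips as polynomial-time operations.

\section{Query Complexity With a Fixed Budget}\label{sec:fixed}

We first state our main theorem in the setting of \cite{cssyz23}. We then state the pool bound behind it and the lower bound.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:main_informal}
Suppose that
\begin{itemize}
\item $\FF$ is a $d$-dimensional linear family, given by an arbitrary basis;
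\item $(D,Y)$ is unknown and has condition number $K$;
\item $\eps>0$ and $\eta,\delta\in(0,1)$;
\item the pool has $n\ge 32K\log(d/\delta)/\eta^2+3K/(\eta\eps)$ points.
\end{itemize}
Then an algorithm with expected polynomial running time requests at most $d-1+\lceil d/\eps\rceil$ labels and returns $\wt f\in\FF$ with
\begin{align*}
\E[\mathbf 1_{\EE}\cdot\|\wt f-f^*\|_D^2]\le(1+\eta)\,\eps\cdot\OPT .
\end{align*}
The event $\EE$ depends only on the unlabeled pool and has probability at least $1-\delta$.
\end{theorem}

Some exceptional event is needed, as in \cite{cp19}, because a finite pool can miss a direction of $\FF$ entirely. For constant $\eta$ and $\delta$, the pool has size $O(K\log(2d)+K/\eps)$. The bounds of \cite[Theorem F.1]{cssyz23} have an extra factor $1+\rho d$ in both the pool size and the error. That factor can already be removed by orthonormalizing and applying \cite{cp19}. What is new is the sharp number of labels, and it comes from the next result.

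\begin{theorem}[Informal version of Theorem~\ref{thm:pool}]\label{thm:pool_informal}
For every $U$ and every $k\ge d$, we can sample in expected polynomial time a $k$-rule $L$ such that, for all $y\in\R^n$,
\begin{align*}
\E[Ly]=U^\top y\qquad\text{and}\qquad \E[\|ULy-y\|^2]\le\Big(1+\frac{d}{k-d+1}\Big)\cdot\opt(y).
\end{align*}
\end{theorem}

The formal version allows any quadratic norm on the coefficients. For a design matrix $X$ of rank $d$, it gives an unbiased estimator of the least squares solution with mean squared error at most $\tr[(X^\top X)^{-1}]\cdot\opt(y)/(k-d+1)$. The corresponding bound in \cite{dcmw19} has an unspecified constant and requires $k=\Omega(d\log n)$.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower_informal}
Uniformly in $d\ge1$, as $k-d\to\infty$ and $d/\eps\to\infty$ respectively,
\begin{align*}
\RR(d,k)=(1-o(1))\cdot\frac{d}{k-d+1}\qquad\text{and}\qquad k^*(d,\eps)=d+(1-o(1))\cdot\frac d\eps .
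\end{align*}
\end{theorem}

\section{Query Complexity With an Expected Budget}\label{sec:expected}

The polynomial in Theorem~\ref{thm:pool_informal} has a large degree. If the budget needs to hold only on average, Algorithm~\ref{alg:seq} is much simpler. It works for any known distribution $D$, finite or not. Its input is an orthonormal basis $v=(v_1,\dots,v_d)^\top$ of $\FF$ under $D$.

\begin{algorithm}[!ht]
\caption{Sequential sampler}\label{alg:seq}
\begin{algorithmic}[1]
\Procedure{SequentialSampler}{$v,D,\eps$}
\State $M\gets I/\eps$ and $b\gets0\in\R^d$
\State Let time $t$ run from $0$ to $\eps$, and write $a=1+\eps-t$
\State Between rings, evolve the state by $\dot M=M^2$ and $\dot b=Mb$
\For{each ring of a random clock with instantaneous rate $\Lambda=a\|M\|_F^2$}
\State Draw $x$ with density $\|Mv(x)\|^2/\|M\|_F^2$ relative to $D$, and query $y\sim Y(x)$
\State $g\gets Mv(x)/(a\|Mv(x)\|^2)$
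\State $b\gets b+g\cdot(y-v(x)^\top b)$ and $M\gets M-g\,v(x)^\top M$
\EndFor
\State \Return $\wt f=b^\top v$ at time $\eps$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Informal version of Theorem~\ref{thm:seq}]\label{thm:seq_informal}
For every $\eps>0$, Algorithm~\ref{alg:seq} requests at most $d+d/\eps$ labels in expectation. Its output satisfies $\E[\wt f]=f^*$ and $\E[\|\wt f-f^*\|_D^2]\le\eps\cdot\OPT$.
\end{theorem}

The matrix $M$ does not depend on the labels, so all points can be selected before any is labeled. Evolving for time $h$ simply multiplies $M$ and $b$ by $(I-hM)^{-1}$. On a pool of $n$ points, each label costs $O(nd^2)$ operations, one $d\times d$ eigendecomposition, and one inversion of the integrated rate, which is an explicit increasing function of one variable.

\section{Overview of Techniques}\label{sec:overview}

\paragraph{High-level approach.}
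The analyses in \cite{cp19,cssyz23} first show that the sample preserves all norms in $\FF$ and then bound the noise. They pay for the smallest eigenvalue of the sampled Gram matrix in every direction. We instead view the pool problem as a game. The learner picks a $k$-rule, and the adversary picks a residual orthogonal to the columns of $U$. The error is quadratic in the residual, so a mixed strategy of the adversary matters only through its second moment matrix $\Sigma$.

\paragraph{A response to a known covariance.}
Given $\Sigma$, we use generalized least squares on a set drawn from a suitable determinantal distribution. One polynomial identity then gives both properties we need. Its top coefficient shows that the rule is unbiased. Its next coefficient bounds the error by $d$ times a ratio of elementary symmetric polynomials in the eigenvalues of $\Sigma$, and this ratio is at most $\tr[\Sigma]/(k-d+1)$.

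\paragraph{One distribution for all labels.}
We combine the responses to different $\Sigma$ by Blackwell's approachability method \cite{bla56}, a constructive form of the minimax theorem. The responses can have heavy tails, so we reject very large ones. This creates a small bias. The bias is a known linear function of $y$, and we cancel it exactly by occasionally using a special rule with $d+1$ labels.

\paragraph{The sequential sampler.}
The matrix $M$ plays the role of the lower-barrier resolvent in \cite{bss12,ls18,cd23}. We move the barrier continuously and allow weights of either sign. The expected effect of the queries then cancels the motion of the barrier exactly. As a result, both the query rate and a suitable error vector have zero drift.

\paragraph{The lower bound.}
With Gaussian labels, adaptivity does not help, and a set $S$ costs $\tr[(U_S^\top U_S)^{-1}]-d$. We need a pool on which \emph{every} set is nearly as bad as a typical one. For a Gaussian pool, a negative moment bound for the inverse Wishart matrix is strong enough for a union bound over all sets, provided $d$ is polynomial in $k-d$. For larger $d$, we repeat the rows of the orthogonal complement of a smaller pool.

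\section{Conclusion}\label{sec:conclusion}

Active regression over a linear family needs $d+(1+o(1))d/\eps$ labels in the worst case, and an unbiased non-adaptive estimator attains this. Three questions remain. Our ratio $d/(k-d+1)$ is exact when $k=d$ or $d=1$, but we do not determine $\RR(d,k)$ exactly in the other cases. We do not know a fixed-budget algorithm with this ratio that is as fast as Algorithm~\ref{alg:seq}. Finally, our estimators are linear but need not be least squares fits with positive weights, and we do not know whether such fits can achieve the same ratio.

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{app:preli} collects standard tools. Section~\ref{app:known} treats a known residual covariance. Section~\ref{app:pool} proves the pool theorem, and Section~\ref{app:main} extends it to unknown distributions. Section~\ref{app:seq} analyzes the sequential sampler. Section~\ref{app:lower} proves the lower bound.

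\section{Preliminary}\label{app:preli}

\subsection{Notations}

In the pool problem we write $p:=k-d$ and $m:=n-d$. We fix $Z\in\R^{n\times m}$ such that $[U,Z]$ is orthogonal. Since $UU^\top+ZZ^\top=I$, every rule $L$ satisfies
\begin{align}\label{eq:rule}
L-U^\top=LZZ^\top,\qquad\text{and moreover}\qquad\opt(y)=\|Z^\top y\|^2 .
\end{align}
For a square matrix $A$, let $e_j(A)$ be the sum of its $j\times j$ principal minors, with $e_0=1$. This is the $j$-th elementary symmetric polynomial of the eigenvalues of $A$. If $A\in\R^{d\times d}$ is invertible, then $e_{d-1}(A)=\det(A)\tr[A^{-1}]$.

For symmetric $A$, the matrix $A_+$ is obtained by replacing the negative eigenvalues of $A$ by zero. The number $\|A_+\|_F$ is the Frobenius distance from $A$ to the negative semidefinite cone.

\subsection{Tools}

\begin{fact}[Newton's inequalities, {\cite[Section 2.22]{hlp52}}]\label{fact:newton}
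Let $\Sigma\succ0$ be $m\times m$. The sequence $e_j(\Sigma)/\binom mj$, $0\le j\le m$, is log-concave. Hence, for $0\le p<m$,
\begin{align*}
\frac{e_{p+1}(\Sigma)}{e_p(\Sigma)}\le\frac{m-p}{m}\cdot\frac{\tr[\Sigma]}{p+1}.
\end{align*}
\end{fact}

\begin{fact}[Matrix Chernoff bound, {\cite[Theorem 1.1]{tro12}}]\label{fact:chernoff}
Let $X_1,\dots,X_n$ be independent symmetric $d\times d$ matrices with $0\preceq X_i\preceq KI$ and $\E[X_i]=I$. For $\zeta\in(0,1)$,
\begin{align*}
\Pr\Big[\lambda_{\min}\Big(\frac1n\sum_{i=1}^nX_i\Big)\le1-\zeta\Big]\le d\exp(-\zeta^2n/(2K)).
\end{align*}
\end{fact}

\begin{fact}[{\cite[Theorem II.13]{ds01}} and {\cite[Lemma 1]{lm00}}]\label{fact:gauss}
If $G\in\R^{n\times d}$ has independent standard Gaussian entries and $d\le n$, then $\Pr[\|G\|^2>9n]\le e^{-n/2}$. For $\eta\in(0,1)$, a chi-square variable with $\nu$ degrees of freedom satisfies $\Pr[\chi^2_\nu\le(1-\eta)\nu]\le e^{-\eta^2\nu/4}$.
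\end{fact}

\section{Sampling for a Known Residual Covariance}\label{app:known}

Throughout this section $d\le k<n$. Section~\ref{sub:mu} defines a random rule, Section~\ref{sub:mu_bounds} bounds its error, and Section~\ref{sub:mu_sample} shows how to sample it.

\subsection{Definition of the Distribution}\label{sub:mu}

\begin{definition}\label{def:mu}
Let $\Sigma\succ0$ be $m\times m$, and let $C:=UU^\top+Z\Sigma Z^\top\succ0$. For $S\subseteq[n]$ of size $k$, define
\begin{align*}
H(S):=U_S^\top(C_{S,S})^{-1}U_S,\qquad w(S):=\det(C_{S,S})\det(H(S))\ge0 .
\end{align*}
If $w(S)>0$, define the $k$-rule $L^S$ by $L^Sy:=H(S)^{-1}U_S^\top(C_{S,S})^{-1}y_S$. The distribution $\mu_{k,\Sigma}$ returns $L^S$ with probability proportional to $w(S)$.
\end{definition}

\subsection{Bounds for the Mean and the Error}\label{sub:mu_bounds}

The next lemma is a limiting form of the volume sampling computations in \cite{drvw06,gs12,bbc20}. We prove it directly.

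\begin{lemma}\label{lem:known}
Suppose that
\begin{itemize}
\item $\Sigma\in\R^{m\times m}$ and $Q\in\R^{d\times d}$ are positive definite;
\item $L\sim\mu_{k,\Sigma}$ and $R:=Q^{1/2}LZ$.
\end{itemize}
Then $\mu_{k,\Sigma}$ is well defined, $\E[L]=U^\top$, and
\begin{align*}
\E[\langle\Sigma,R^\top R\rangle]\le\frac{m-p}{m}\cdot\frac{\tr[Q]\tr[\Sigma]}{p+1}.
\end{align*}
\end{lemma}

\begin{proof}
Let $F\in\R^{n\times d}$ and $t\in\R$. In the basis $[U,Z]$, the matrix $C+tFU^\top$ is block triangular, with diagonal blocks $I+tU^\top F$ and $\Sigma$. Therefore
\begin{align}\label{eq:identity}
\sum_{|S|=k}\det(C_{S,S})\det\big(I+tU_S^\top(C_{S,S})^{-1}F_S\big)
&=\sum_{|S|=k}\det(C_{S,S}+tF_SU_S^\top)\notag\\
&=e_k(C+tFU^\top)\notag\\
&=\sum_{j=0}^de_j(I+tU^\top F)\,e_{k-j}(\Sigma),
\end{align}
where the first step uses $\det(I+AB)=\det(I+BA)$, the second is the definition of $e_k$, and the third uses the block form. The coefficient of $t^d$ gives
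\begin{align}\label{eq:top}
\sum_{|S|=k}\det(C_{S,S})\det\big(U_S^\top(C_{S,S})^{-1}F_S\big)=\det(U^\top F)\,e_p(\Sigma).
\end{align}
Taking $F=U$ shows that $\sum_Sw(S)=e_p(\Sigma)>0$.

\emph{The mean.} Fix $y\in\R^n$ and $i\in[d]$. Let $F$ be $U$ with its $i$-th column replaced by $y$, so that $\det(U^\top F)=(U^\top y)_i$. If $w(S)>0$, Cramer's rule shows that the term of $S$ in Eq.~\eqref{eq:top} is $w(S)(L^Sy)_i$. If $w(S)=0$, then $U_S$ has rank less than $d$ and the term vanishes. Dividing by $e_p(\Sigma)$ gives $\E[(Ly)_i]=(U^\top y)_i$.

\emph{The error.} Take $F=UQ^{-1}$ in Eq.~\eqref{eq:identity} and compare the coefficients of $t^{d-1}$. Only $j=d$ and $j=d-1$ contribute on the right, so
\begin{align*}
\sum_{|S|=k}\det(C_{S,S})\,e_{d-1}(H(S)Q^{-1})=e_{d-1}(Q^{-1})\,\big(e_p(\Sigma)+e_{p+1}(\Sigma)\big).
\end{align*}
Every term on the left is nonnegative, because $H(S)Q^{-1}$ is similar to a positive semidefinite matrix. When $w(S)>0$, the term equals $w(S)\tr[QH(S)^{-1}]/\det(Q)$. Also $e_{d-1}(Q^{-1})=\tr[Q]/\det(Q)$. Dropping the terms with $w(S)=0$, we get
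\begin{align}\label{eq:trace}
\E[\tr[QH(S)^{-1}]]\le\tr[Q]\cdot\Big(1+\frac{e_{p+1}(\Sigma)}{e_p(\Sigma)}\Big).
\end{align}
For $L=L^S$ we have
\begin{align*}
H(S)^{-1}=LCL^\top=I+LZ\Sigma Z^\top L^\top,
\end{align*}
where the first step uses the definition of $L^S$ and the second uses $LU=I$. Thus $\langle\Sigma,R^\top R\rangle=\tr[QH(S)^{-1}]-\tr[Q]$. Eq.~\eqref{eq:trace} and Fact~\ref{fact:newton} now give the bound.
\end{proof}

For $k=d$ we recover the known guarantee for volume sampling \cite{dw18}.

\begin{corollary}\label{cor:volume}
The distribution $\mu_{d,\Sigma}$ does not depend on $\Sigma$. A rule $L_0$ drawn from it satisfies $\E[L_0]=U^\top$ and, for all $Q\succ0$ and $y\in\R^n$,
\begin{align*}
\E[\|L_0y-U^\top y\|_Q^2]\le\tr[Q]\cdot\opt(y),\qquad\E[\|y-UL_0y\|^2]\le(d+1)\cdot\opt(y).
\end{align*}
\end{corollary}

\begin{proof}
The matrix $U_S$ is square, so $w(S)=\det(U_S)^2$ and $L^Sy=U_S^{-1}y_S$. For the first bound, let $\Sigma$ tend to $Z^\top yy^\top Z$ in Lemma~\ref{lem:known} and use Eq.~\eqref{eq:rule}. For the second, take $Q=I$ and add $\opt(y)$.
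\end{proof}

\subsection{Sampling in Polynomial Time}\label{sub:mu_sample}

We compute conditional probabilities from characteristic polynomials, as in \cite{dr10}.

\begin{lemma}\label{lem:sample}
One can sample from $\mu_{k,\Sigma}$ in time polynomial in $n$.
\end{lemma}

\begin{proof}
Let $S_1,S_0\subseteq[n]$ be disjoint. Let $\Delta$ be the diagonal matrix with entry $z$ on $S_1$, entry $0$ on $S_0$, and entry $1$ elsewhere. Expanding in principal minors gives
\begin{align*}
\det\big(I+\xi\Delta(C+tUU^\top)\big)=\sum_{S\subseteq[n]\setminus S_0}\xi^{|S|}z^{|S\cap S_1|}\det(C_{S,S}+tU_SU_S^\top).
\end{align*}
The coefficient of $\xi^kz^{|S_1|}t^d$ is the sum of $w(S)$ over the $k$-sets that contain $S_1$ and avoid $S_0$. The polynomial has three variables and degree at most $n$ in each, so interpolation finds this coefficient in polynomial time. We can therefore decide the membership of $1,\dots,n$ in turn, each with its exact conditional probability.
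\end{proof}

\section{Query Complexity of the Pool Problem}\label{app:pool}

Section~\ref{sub:list} builds a list of rules whose average error is small for every label vector. Section~\ref{sub:debias} removes the remaining bias.

In Algorithm~\ref{alg:rule} and in Lemmas~\ref{lem:list} and~\ref{lem:debias} we assume $d<k<n$, so that $1\le p<m$ and $n\ge3$. We scale $Q$ so that $\tr[Q]=p+1$, and we set
\begin{align*}
\gamma:=\frac1{4n}\le\frac1{12},\qquad T:=\gamma^{-17}.
\end{align*}
We have not optimized the exponents. Below, $B_{*,i}$ is the $i$-th column of $B$.

\begin{algorithm}[!ht]
\caption{Sampling an unbiased $k$-rule}\label{alg:rule}
\begin{algorithmic}[1]
\Procedure{SampleRule}{$U,k,Q$}
\Repeat
\State $A_0\gets0\in\R^{m\times m}$
\For{$t=1,\dots,T$}
\State $P\gets(A_{t-1})_+/\tr[(A_{t-1})_+]$, or $P\gets0$ if $(A_{t-1})_+=0$
\State Draw $L_t\sim\mu_{k,P+\gamma^2I}$ repeatedly until $R_t:=Q^{1/2}L_tZ$ has $\|R_t\|_F\le\gamma^{-6}$
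\State $A_t\gets A_{t-1}+R_t^\top R_t-(1-2\gamma)I$
\EndFor
\Until{$\frac1T\sum_tR_t^\top R_t\preceq(1-\gamma)I$ and $\|\frac1T\sum_tR_t\|_F\le\gamma^3$}\label{line:test}
\State $B\gets\frac1T\sum_tL_t-U^\top$
\State With probability $1-\gamma^2$, \Return $L_t$ for a uniform $t\in[T]$
\State Otherwise draw $L_0\sim\mu_{d,I}$ and an independent uniform $i\in[n]$
\State \Return the rule $L'$ given by $L'y=L_0y-\frac{(1-\gamma^2)n}{\gamma^2}\,(y-UL_0y)_i\,B_{*,i}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Building the List}\label{sub:list}

\begin{lemma}\label{lem:list}
Each pass of the outer loop of Algorithm~\ref{alg:rule} takes expected polynomial time and passes the test in Line~\ref{line:test} with probability at least $1/2$.
\end{lemma}

\begin{proof}
\emph{One round.} Let $\E_t$ denote expectation given the rounds before $t$. Put $\Sigma=P+\gamma^2I$, and let $R=Q^{1/2}LZ$ for a single draw $L\sim\mu_{k,\Sigma}$. We have $\tr[\Sigma]\le1+\gamma$ and $(m-p)/m\le1-4\gamma$. Lemma~\ref{lem:known} gives $\E_t[R]=0$ and
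\begin{align*}
\E_t[\langle P,R^\top R\rangle]+\gamma^2\E_t[\|R\|_F^2]\le(1-4\gamma)(1+\gamma)\le1-3\gamma .
\end{align*}
In particular $\E_t[\|R\|_F^2]\le\gamma^{-2}$, so a draw is rejected with probability at most $\gamma^{10}$. Together with Lemma~\ref{lem:sample}, this bounds the running time. The accepted draw satisfies
\begin{align}
\E_t[\langle P,R_t^\top R_t\rangle]&\le\frac{1-3\gamma}{1-\gamma^{10}}\le1-2\gamma,\label{eq:acc1}\\
\E_t[\|R_t\|_F^2]&\le\gamma^{-2},\label{eq:acc2}\\
\|\E_t[R_t]\|_F&\le\frac{\E_t[\|R\|_F\cdot\mathbf 1_{\|R\|_F>\gamma^{-6}}]}{1-\gamma^{10}}\le\frac{\gamma^6\E_t[\|R\|_F^2]}{1-\gamma^{10}}\le2\gamma^4.\label{eq:acc3}
\end{align}
Eq.~\eqref{eq:acc2} holds because conditioning a variable to lie below a threshold cannot increase its mean. The first step of Eq.~\eqref{eq:acc3} uses $\E_t[R]=0$.

\emph{The first condition.} Let $X_t:=R_t^\top R_t-(1-2\gamma)I$. The matrix $A_{t-1}-(A_{t-1})_+$ is negative semidefinite, so its distance to $A_t$ is at least $\|(A_t)_+\|_F$. That is,
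\begin{align*}
\|(A_t)_+\|_F^2\le\|(A_{t-1})_++X_t\|_F^2=\|(A_{t-1})_+\|_F^2+2\langle(A_{t-1})_+,X_t\rangle+\|X_t\|_F^2 .
\end{align*}
By Eq.~\eqref{eq:acc1}, the middle term has nonpositive conditional mean. For the last term,
\begin{align*}
\E_t[\|X_t\|_F^2]\le\E_t[\|R_t\|_F^4]+m\le\gamma^{-12}\gamma^{-2}+m\le2\gamma^{-14},
\end{align*}
where the first step drops a nonpositive cross term and the second uses $\|R_t\|_F\le\gamma^{-6}$ and Eq.~\eqref{eq:acc2}. Summing over $t$ gives $\E[\|(A_T)_+\|_F^2]\le2T\gamma^{-14}$. By Markov's inequality, $A_T\preceq\gamma TI$ fails with probability at most $2\gamma^{-16}/T=2\gamma$. This matrix inequality is exactly the first condition.

\emph{The second condition.} The martingale differences $R_t-\E_t[R_t]$ are orthogonal in $L^2$. Hence Eq.~\eqref{eq:acc2} and Eq.~\eqref{eq:acc3} give
\begin{align*}
\E\Big[\Big\|\frac1T\sum_{t=1}^TR_t\Big\|_F\Big]\le2\gamma^4+(\gamma^{-2}/T)^{1/2}\le3\gamma^4 .
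\end{align*}
So the second condition fails with probability at most $3\gamma$. The total failure probability is at most $5\gamma<1/2$.
\end{proof}

\subsection{Removing the Bias}\label{sub:debias}

\begin{lemma}\label{lem:debias}
Suppose that
\begin{itemize}
\item $L_1,\dots,L_T$ is a fixed list of $k$-rules that passes the test in Line~\ref{line:test};
\item $L$ is the output of the remaining lines of Algorithm~\ref{alg:rule}.
\end{itemize}
Then $L$ is a $k$-rule, $\E[L]=U^\top$, and $\E[\|Ly-U^\top y\|_Q^2]\le\opt(y)$ for all $y$.
\end{lemma}

\begin{proof}
Write $r:=y-UL_0y$. If $y$ is in the column span of $U$, then $r=0$. Hence $L'U=L_0U=I$. The rule $L'$ reads $y_i$ and the $d$ labels used by $L_0$. Since $d+1\le k$, it is a $k$-rule.

We have $BU=0$, so $Br=By$. Averaging over $i$ gives $\E_i[n\,r_iB_{*,i}]=Br=By$. By Corollary~\ref{cor:volume},
\begin{align*}
\E[Ly]=(1-\gamma^2)(U^\top y+By)+\gamma^2\Big(U^\top y-\frac{1-\gamma^2}{\gamma^2}By\Big)=U^\top y .
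\end{align*}

By Eq.~\eqref{eq:rule}, $Q^{1/2}B=(\frac1T\sum_tR_t)Z^\top$. The second condition of the test thus gives $\|B_{*,i}\|_Q\le\gamma^3$ for every $i$. Therefore
\begin{align*}
\E[\|L'y-U^\top y\|_Q^2]
&\le2\E[\|L_0y-U^\top y\|_Q^2]+2\cdot\frac{n^2}{\gamma^4}\cdot\gamma^6\cdot\frac{\E[\|r\|^2]}{n}\\
&\le\big(2(p+1)+2n(d+1)\gamma^2\big)\cdot\opt(y)\\
&\le\gamma^{-1}\cdot\opt(y),
\end{align*}
where the first step uses $\|u+u'\|_Q^2\le2\|u\|_Q^2+2\|u'\|_Q^2$, the second uses Corollary~\ref{cor:volume}, and the third uses $p+1\le n$, $d+1\le n$ and $\gamma^{-1}=4n$.

By Eq.~\eqref{eq:rule} and the first condition of the test,
\begin{align*}
\frac1T\sum_{t=1}^T\|L_ty-U^\top y\|_Q^2=\frac1T\sum_{t=1}^T\|R_tZ^\top y\|^2\le(1-\gamma)\cdot\opt(y).
\end{align*}
The mixture therefore has error at most $(1-\gamma+\gamma^2\cdot\gamma^{-1})\cdot\opt(y)=\opt(y)$.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:pool_informal}]\label{thm:pool}
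Suppose that
\begin{itemize}
\item $U\in\R^{n\times d}$ has orthonormal columns;
\item $Q\in\R^{d\times d}$ is positive definite;
\item $k\ge d$ is an integer.
\end{itemize}
Then one can sample, in expected time polynomial in $n$, a $k$-rule $L$ such that $\E[L]=U^\top$ and
\begin{align*}
\E[\|Ly-U^\top y\|_Q^2]\le\frac{\tr[Q]}{k-d+1}\cdot\opt(y)\qquad\text{for all }y\in\R^n .
\end{align*}
In particular, $\RR(d,k)\le d/(k-d+1)$.
\end{theorem}

\begin{proof}
If $k\ge n$, take $L=U^\top$. If $k=d<n$, use Corollary~\ref{cor:volume} and Lemma~\ref{lem:sample}. Otherwise scale $Q$ so that $\tr[Q]=p+1$, which does not affect the claim, and apply Lemmas~\ref{lem:list} and~\ref{lem:debias}. The last statement is the case $Q=I$.
\end{proof}

For a design matrix $X=UW$ with $W$ invertible, use the estimator $W^{-1}Ly$ and take $Q=(WW^\top)^{-1}$. Then $\tr[Q]=\tr[(X^\top X)^{-1}]$, which gives the mean squared error bound stated in Section~\ref{sec:fixed}.

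\section{Results for an Unknown Distribution}\label{app:main}

We follow the reduction of \cite{cp19} from a distribution to a pool. Because our rule is unbiased, the errors of the two stages add with no cross term.

The algorithm finds a basis $h_1,\dots,h_d$ of $\FF$ for which the matrix $U$ with entries $h_j(x_i)$ has orthonormal columns. If there is no such basis, it returns $0$. Otherwise it draws $L$ from Theorem~\ref{thm:pool} with $Q=I$ and returns $\wt f=\sum_j(Ly)_jh_j$, where $y=(y_1,\dots,y_n)$.

\begin{theorem}[Formal version of Theorem~\ref{thm:main_informal}]\label{thm:main}
Suppose that
\begin{itemize}
\item $\FF$, $(D,Y)$ and $K<\infty$ are as in Section~\ref{sub:dist};
\item $k\ge d$ and $\zeta\in(0,1)$;
\item $\EE$ is the event that $\frac1n\sum_{i=1}^nh(x_i)^2\ge(1-\zeta)\|h\|_D^2$ for all $h\in\FF$.
\end{itemize}
Then the algorithm requests at most $k$ labels, $\Pr[\EE]\ge1-d\exp(-\zeta^2n/(2K))$, and
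\begin{align*}
\E[\mathbf 1_\EE\cdot\|\wt f-f^*\|_D^2]\le\Big(\frac{1}{1-\zeta}\cdot\frac{d}{k-d+1}+\frac{K}{(1-\zeta)^2n}\Big)\cdot\OPT .
\end{align*}
\end{theorem}

\begin{proof}
For the analysis, fix an orthonormal basis $v$ of $\FF$ under $D$. Then $\|v(x)\|^2\le K$ for all $x$. The event $\EE$ says that $G:=\frac1n\sum_iv(x_i)v(x_i)^\top\succeq(1-\zeta)I$, so Fact~\ref{fact:chernoff} bounds its probability. On $\EE$ the basis $h_1,\dots,h_d$ exists.

Let $r_i:=y_i-f^*(x_i)$, and let $f'\in\FF$ be the least squares fit to all $n$ pairs. Fix pairs for which $\EE$ holds. Then
\begin{align*}
\E_L[\|\wt f-f^*\|_D^2]
&=\E_L[\|\wt f-f'\|_D^2]+\|f'-f^*\|_D^2\\
&\le\frac{\E_L[\|Ly-U^\top y\|^2]}{(1-\zeta)n}+\Big\|G^{-1}\frac1n\sum_{i=1}^nr_iv(x_i)\Big\|^2\\
&\le\frac{d}{(1-\zeta)(k-d+1)}\cdot\frac1n\sum_{i=1}^nr_i^2+\frac1{(1-\zeta)^2}\Big\|\frac1n\sum_{i=1}^nr_iv(x_i)\Big\|^2,
\end{align*}
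where the first step uses $\E_L[\wt f]=f'$, the second uses $\EE$ and the normal equations for $f'$, and the third uses Theorem~\ref{thm:pool}, $\opt(y)\le\sum_ir_i^2$ and $\EE$.

The last line is nonnegative, so we may bound its mean on $\EE$ by its full mean. We have $\E[r_i^2]=\OPT$. The vectors $r_iv(x_i)$ are independent, and they have mean zero because $f^*$ is optimal. Hence the last squared norm has mean at most $K\cdot\OPT/n$.
\end{proof}

To obtain Theorem~\ref{thm:main_informal}, take $\zeta=\eta/4$ and $k=d-1+\lceil d/\eps\rceil$. The assumed pool size gives $\Pr[\EE]\ge1-\delta$. The two terms in the bound are at most $(1+\eta/3)\eps$ and $\frac{16}{27}\eta\eps$, and their sum is at most $(1+\eta)\eps$.

\section{Analysis of the Sequential Sampler}\label{app:seq}

Section~\ref{sub:drift} computes three drifts. Section~\ref{sub:seq_main} turns them into the guarantee for Algorithm~\ref{alg:seq}.

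\subsection{Drift Computations}\label{sub:drift}

Write $f^*=v^\top\beta^*$ and $r=y-v(x)^\top\beta^*$. Under $(D,Y)$ we have
\begin{align}\label{eq:moments}
\E[vv^\top]=I,\qquad\E[rv]=0,\qquad\E[r^2]=\OPT .
\end{align}
A query changes $M$ by $-Mvv^\top M/(a\|Mv\|^2)$, so $M$ stays symmetric. Let $N$ be the number of queries made so far, and define
\begin{align*}
z:=b-\beta^*+(\eps-t)M\beta^*,\qquad\phi:=N+(\eps-t)\Lambda,\qquad\psi:=a\,(\OPT+\|z\|^2).
\end{align*}
At time $0$ we have $z=0$, $\phi=d+d/\eps$ and $\psi=(1+\eps)\OPT$. At time $\eps$ we have $z=b-\beta^*$ and $a=1$.

For a function $F$ of the time and the state, let $\dot F$ be its derivative between queries. Let $\Delta F$ be its change if a query is made now, and let $\E_{\rm q}$ denote expectation over that query. The \emph{drift} of $F$ is
\begin{align*}
\cA F:=\dot F+\Lambda\E_{\rm q}[\Delta F],
\end{align*}
where the second term is zero if $M=0$.

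\begin{lemma}\label{lem:drift}
At every state, $\cA\phi=0$, $\cA z=0$ and $\cA\psi\le0$.
\end{lemma}

\begin{proof}
By the choice of the rate and of the sampling density,
\begin{align}\label{eq:rate}
\Lambda\E_{\rm q}[\Delta F]=a\,\E_{(D,Y)}[\|Mv\|^2\cdot\Delta F],
\end{align}
where the integrand is taken to be zero when $Mv=0$.

\emph{Drift of $\phi$.} From $\Lambda=a\|M\|_F^2$ and the update of $M$,
\begin{align*}
\dot\Lambda=-\|M\|_F^2+2a\tr[M^3],\qquad\Delta\Lambda=-\frac{2v^\top M^3v}{\|Mv\|^2}+\frac1a .
\end{align*}
Eq.~\eqref{eq:moments} and Eq.~\eqref{eq:rate} give $\Lambda\E_{\rm q}[\Delta\Lambda]=-2a\tr[M^3]+\|M\|_F^2$. So $\cA\Lambda=0$. Since $\cA N=\Lambda$, we get $\cA\phi=\Lambda-\Lambda+(\eps-t)\cA\Lambda=0$.

\emph{Drift of $z$.} We compute
\begin{align*}
\dot z&=Mb-M\beta^*+(\eps-t)M^2\beta^*=Mz,\\
\Delta z&=g\cdot\big(y-v^\top b-(\eps-t)v^\top M\beta^*\big)=g\cdot(r-v^\top z).
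\end{align*}
By Eq.~\eqref{eq:moments} and Eq.~\eqref{eq:rate}, $\Lambda\E_{\rm q}[\Delta z]=\E[Mv\,(r-v^\top z)]=-Mz$. So $\cA z=0$.

\emph{Drift of $\psi$.} We have
\begin{align*}
\cA\|z\|^2=2z^\top\cA z+\Lambda\E_{\rm q}[\|\Delta z\|^2]\le\frac1a\E[(r-v^\top z)^2]=\frac{\OPT+\|z\|^2}{a},
\end{align*}
where the first step expands the square, the second uses $\cA z=0$, Eq.~\eqref{eq:rate} and $\|g\|=1/(a\|Mv\|)$, and the third uses Eq.~\eqref{eq:moments}. Since $\dot a=-1$, we get $\cA\psi=-(\OPT+\|z\|^2)+a\,\cA\|z\|^2\le0$.
\end{proof}

\subsection{Recovery Guarantee}\label{sub:seq_main}

\begin{theorem}[Formal version of Theorem~\ref{thm:seq_informal}]\label{thm:seq}
Suppose that
\begin{itemize}
\item $v$ is an orthonormal basis of $\FF$ under $D$, and $\eps>0$;
\item $\E[y^2]<\infty$, and each query at $x$ returns an independent draw from $Y(x)$.
\end{itemize}
Then Algorithm~\ref{alg:seq} almost surely reaches time $\eps$ after a finite number $N_\infty$ of queries, and
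\begin{align*}
\E[N_\infty]\le d+d/\eps,\qquad\E[\wt f]=f^*,\qquad\E[\|\wt f-f^*\|_D^2]\le\eps\cdot\OPT .
\end{align*}
\end{theorem}

\begin{proof}
Let $\tau_0=0$. Let $\tau_{i+1}$ be the time of the first query after $\tau_i$, or $\eps$ if there is none. Write $F_i$ for the value of $F$ at time $\tau_i$, after any update made at that time. Once $\tau_i=\eps$, these sequences stay constant.

\emph{One step is well defined.} Condition on the history up to $\tau_i<\eps$, and let $\E_i$ denote the conditional expectation. Follow the differential equations from $\tau_i$ with no further queries, and let $\Gamma(t):=\exp(-\int_{\tau_i}^t\Lambda)$ along this path. The time of the next query has density $\Gamma\Lambda$.

The path can cease to exist only at a time $t_*$ at which an eigenvalue of $M$ diverges. That eigenvalue equals $1/(t_*-t)$. If $t_*\le\eps$, then $\Lambda\ge(t_*-t)^{-2}$ because $a\ge1$. Hence $\Gamma(t)\to0$ as $t\uparrow t_*$, and a query occurs before $t_*$ almost surely.

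\emph{One step in expectation.} Since $\dot\Gamma=-\Gamma\Lambda$, the derivative of $\Gamma F$ along the path is $\Gamma\,\cA F-\Gamma\Lambda\E_{\rm q}[F+\Delta F]$. As long as the path exists, integration gives
\begin{align}\label{eq:step}
\Gamma(t)F(t)+\int_{\tau_i}^t\Gamma\Lambda\E_{\rm q}[F+\Delta F]=F_i+\int_{\tau_i}^t\Gamma\,\cA F .
\end{align}
We claim that
\begin{align}\label{eq:martingale}
\E_i[\phi_{i+1}]\le\phi_i,\qquad\E_i[\psi_{i+1}]\le\psi_i,\qquad\E_i[z_{i+1}]=z_i .
\end{align}
If the path exists on all of $[\tau_i,\eps]$, then the left side of Eq.~\eqref{eq:step} at $t=\eps$ is $\E_i[F_{i+1}]$, and Lemma~\ref{lem:drift} gives the claim.

Otherwise $\E_i[F_{i+1}]$ is the integral on the left of Eq.~\eqref{eq:step}, taken up to $t_*$. The functions $\phi$ and $\psi$ are nonnegative. For them the claim follows by dropping $\Gamma(t)F(t)$ and using monotone convergence. In particular, $z_{i+1}$ is conditionally square integrable. Eq.~\eqref{eq:step} also gives $\Gamma\|z\|^2\le\Gamma\psi\le\psi_i$. Thus $\Gamma\|z\|\le(\Gamma\psi_i)^{1/2}\to0$ as $t\uparrow t_*$, and the claim for $z$ follows by dominated convergence.

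\emph{Passing to the limit.} Let $N_\infty$ be the total number of queries, possibly infinite. By Eq.~\eqref{eq:martingale},
\begin{align*}
\E[\min\{N_\infty,i\}]\le\E[\phi_i]\le\phi_0=d+d/\eps\qquad\text{for every }i .
\end{align*}
So $\E[N_\infty]\le d+d/\eps$, and almost surely $\tau_i=\eps$ for all large $i$. For such $i$ we have $z_i=b-\beta^*$, where $b$ is the final vector. The martingale $z_i$ starts at $0$ and is bounded in $L^2$, since $\E[\|z_i\|^2]\le\psi_0$. Hence $\E[b]=\beta^*$. Finally, Fatou's lemma gives $\OPT+\E[\|b-\beta^*\|^2]\le\psi_0=(1+\eps)\OPT$.
\end{proof}

\section{Lower Bound}\label{app:lower}

Section~\ref{sub:bayes} reduces the lower bound to a question about submatrices. Section~\ref{sub:gaussian} analyzes Gaussian pools. Section~\ref{sub:all} covers all dimensions.

\subsection{Reduction to Submatrices}\label{sub:bayes}

Define $\Psi_U(S):=\tr[(U_S^\top U_S)^{-1}]-d$, with the value $+\infty$ if the matrix is singular. With the same convention,
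\begin{align}\label{eq:dual}
\Psi_U(S)=\tr[(Z_{\ov S}Z_{\ov S}^\top)^{-1}]-|\ov S| .
\end{align}
Indeed, $U_S^\top U_S=I-U_{\ov S}^\top U_{\ov S}$ and $Z_{\ov S}Z_{\ov S}^\top=I-U_{\ov S}U_{\ov S}^\top$. So both sides equal the sum of $\sigma^2/(1-\sigma^2)$ over the singular values $\sigma$ of $U_{\ov S}$.

\begin{lemma}\label{lem:bayes}
Let $U\in\R^{n\times d}$ have orthonormal columns, and let $d\le k<n$. Then
\begin{align*}
\RR(d,k)\ge\frac1{n-d}\min_{|S|=k}\Psi_U(S).
\end{align*}
\end{lemma}

\begin{proof}
Consider an algorithm with ratio $c$ on $U$. We may assume that it always queries exactly $k$ distinct entries. Let $y=U\theta+\xi$ with independent $\theta\sim\mathcal N(0,\tau I_d)$ and $\xi\sim\mathcal N(0,I_n)$. Then $\E[\opt(y)]=n-d$, so the mean error of the algorithm is at most $c(n-d)$.

Fix the random choices of the algorithm. The event that it queries exactly the set $S$ is determined by $y_S$, and so is its output on that event. Given this event, its mean error is therefore at least $V_\tau(S):=\tr[\Cov(U^\top y\mid y_S)]$. This number does not depend on $y_S$, because $y$ is Gaussian. Hence $c(n-d)\ge\min_SV_\tau(S)$.

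Put $H=U_S^\top U_S$. Then $\Cov(y_{\ov S}\mid y_S)=I+U_{\ov S}(H+I/\tau)^{-1}U_{\ov S}^\top$. Since $U^\top y=U_S^\top y_S+U_{\ov S}^\top y_{\ov S}$ and $U_{\ov S}^\top U_{\ov S}=I-H$,
\begin{align*}
V_\tau(S)=\tr[(I-H)+(I-H)^2(H+I/\tau)^{-1}] .
\end{align*}
This tends to $\Psi_U(S)$ as $\tau\to\infty$. There are finitely many sets $S$, so the lemma follows.
\end{proof}

\subsection{Gaussian Pools}\label{sub:gaussian}

\begin{lemma}\label{lem:moment}
Suppose that
\begin{itemize}
\item $G\in\R^{(d+p)\times d}$ has independent standard Gaussian entries, and $W=G^\top G$;
\item $B\succeq0$ is a fixed nonzero $d\times d$ matrix;
\item $q\ge1$ is an integer with $q\|B\|\le\tr[B]$.
\end{itemize}
Then
\begin{align*}
\E\Big[\Big(\frac{\tr[B]}{\tr[BW^{-1}]}\Big)^{q^2}\Big]\le(p+3q)^{q^2}.
\end{align*}
\end{lemma}

\begin{proof}
By rotation invariance we may assume that $B$ is diagonal. The vector $q\diag(B)/\tr[B]$ lies in $[0,1]^d$ and has sum $q$. It is thus a convex combination of indicator vectors of $q$-element sets $J\subseteq[d]$. So $\tr[BW^{-1}]/\tr[B]$ is a fixed convex combination of the variables $\tr[(W^{-1})_{J,J}]/q$, which all have the same law. Taking $J$ to be the last $q$ indices,
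\begin{align*}
\E\Big[\Big(\frac{\tr[B]}{\tr[BW^{-1}]}\Big)^{q^2}\Big]
\le\E\Big[\Big(\frac{q}{\tr[(W^{-1})_{J,J}]}\Big)^{q^2}\Big]
\le\E[\det((W^{-1})_{J,J})^{-q}]
=\E\Big[\Big(\frac{\det(W)}{\det(W_{\ov J,\ov J})}\Big)^{q}\Big],
\end{align*}
where the first step is Jensen's inequality, the second is the AM--GM inequality for the eigenvalues, and the third is the Schur complement formula.

The last ratio is the product, over the last $q$ columns of $G$, of the squared distance from the column to the span of the earlier columns. These squared distances are independent chi-square variables with $p+q,\dots,p+1$ degrees of freedom. For $\nu\le p+q$ we have $\E[(\chi_\nu^2)^q]=\nu(\nu+2)\cdots(\nu+2q-2)\le(p+3q)^q$. Multiplying these $q$ bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gaussian}
Suppose that
\begin{itemize}
\item $p$ is an integer larger than a suitable absolute constant, and $\eta=p^{-1/5}$;
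\item $\eta p\le d\le p^3$;
\item $s=\lceil p/\eta\rceil$ and $n=d+p+s$.
\end{itemize}
Then some $U\in\R^{n\times d}$ with orthonormal columns satisfies $\Psi_U(S)\ge(1-3\eta)\,sd/p$ for every set $S$ of size $d+p$.
\end{lemma}

\begin{proof}
Let $G\in\R^{n\times d}$ be standard Gaussian and $U=G(G^\top G)^{-1/2}$. For a set $S$ of size $d+p$, put $W=G_S^\top G_S$ and $B=G_{\ov S}^\top G_{\ov S}$. These two matrices are independent, and
\begin{align*}
\Psi_U(S)=\tr[(W+B)W^{-1}]-d=\tr[BW^{-1}].
\end{align*}
Let $q=\lfloor\eta p/54\rfloor$. We exclude three kinds of events.
\begin{enumerate}
\item $\|G\|^2>9n$. By Fact~\ref{fact:gauss}, this has probability at most $e^{-n/2}$.
\item $\tr[B]<(1-\eta)sd$. Here $\tr[B]$ is chi-square with $sd\ge p^2$ degrees of freedom. For each $S$, the probability is at most $\exp(-p^{8/5}/4)$ by Fact~\ref{fact:gauss}.
\item Both $q\|B\|\le\tr[B]$ and $\tr[B]/\tr[BW^{-1}]>e^\eta(p+3q)$. Condition on $B$ and apply Lemma~\ref{lem:moment} with Markov's inequality. For each $S$, the probability is at most $e^{-\eta q^2}=\exp(-\Omega(p^{7/5}))$.
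\end{enumerate}
Since $n\le3\max\{d,s\}\le3p^3$, there are at most $n^s=\exp(O(p^{6/5}\log p))$ sets $S$. For large $p$, some $G$ therefore avoids all these events, for all $S$ at once. For this $G$ and every $S$,
\begin{align*}
\frac{\tr[B]}{\|B\|}\ge\frac{sd/2}{9n}\ge\frac{\min\{s,d\}}{54}\ge q .
\end{align*}
Because the third event does not occur, we conclude that
\begin{align*}
\Psi_U(S)\ge\frac{\tr[B]}{e^\eta(p+3q)}\ge\frac{(1-\eta)sd}{e^\eta(1+\eta)p}\ge(1-3\eta)\frac{sd}{p},
\end{align*}
where the second step uses $\tr[B]\ge(1-\eta)sd$ and $3q\le\eta p$, and the third uses that $e^{-\eta}$ and $1/(1+\eta)$ are both at least $1-\eta$.
\end{proof}

\subsection{All Dimensions}\label{sub:all}

\begin{theorem}[Formal version of Theorem~\ref{thm:lower_informal}]\label{thm:lower}
There is an absolute constant $c_0$ such that the following hold for every $d\ge1$.
\begin{enumerate}
\item If $p=k-d\ge c_0$, then
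\begin{align*}
(1-5p^{-1/5})\cdot\frac dp\le\RR(d,k)\le\frac{d}{p+1}.
\end{align*}
\item If $d/\eps\ge c_0$, then
\begin{align*}
d+\big(1-6(\eps/d)^{1/5}\big)\cdot\frac d\eps\le k^*(d,\eps)\le d-1+\Big\lceil\frac d\eps\Big\rceil .
\end{align*}
\item $\RR(d,d)=d$, and $\RR(1,k)=1/k$ for every $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
All the upper bounds follow from Theorem~\ref{thm:pool}.

\emph{Part 1.} Let $\eta=p^{-1/5}$, $s=\lceil p/\eta\rceil$ and $m=p+s$. Note that $s/m\ge1-\eta$.

\emph{Case 1: $d<\eta p$.} We use the familiar block example; compare \cite[Remark 3.5]{cd23}. Stack $\ell$ copies of $I_d/\sqrt\ell$ to form $U$, so that $n=\ell d$. Every $k$-set has $\tr[U_S^\top U_S]=k/\ell$, and hence $\tr[(U_S^\top U_S)^{-1}]\ge d^2\ell/k=dn/k$. Letting $\ell\to\infty$ in Lemma~\ref{lem:bayes} gives
\begin{align}\label{eq:block}
\RR(d,k)\ge d/k\qquad\text{for all }k\ge d .
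\end{align}
In the present case $d/k\ge(1-\eta)d/p$.

\emph{Case 2: $\eta p\le d\le p^3$.} Lemmas~\ref{lem:bayes} and~\ref{lem:gaussian} give
\begin{align*}
\RR(d,k)\ge(1-3\eta)\cdot\frac sm\cdot\frac dp\ge(1-4\eta)\frac dp .
\end{align*}

\emph{Case 3: $d>p^3$.} Apply Lemma~\ref{lem:gaussian} in dimension $d_0=p^2$. This gives a matrix $U^0$ with $n_0=d_0+m$ rows. Let $Z^0\in\R^{n_0\times m}$ complete it to an orthogonal matrix, and let $\ell=\lfloor d/n_0\rfloor$. For large $p$ we have $m\le3p^{6/5}$ and $n_0\le2p^2$, so
\begin{align*}
\ell d_0\ge(d-n_0)(1-m/n_0)\ge d\,(1-2/p)(1-3p^{-4/5})\ge(1-\eta)d .
\end{align*}
Form $Z\in\R^{(d+m)\times m}$ by stacking $\ell$ copies of $Z^0/\sqrt\ell$ and filling the remaining rows with zeros. Its columns are orthonormal. Let $U\in\R^{(d+m)\times d}$ complete it to an orthogonal matrix.

Take a set $S$ of size $d+p$, so that $|\ov S|=s$. If $\ov S$ contains a zero row of $Z$, or two copies of the same row of $Z^0$, then $\Psi_U(S)=\infty$ by Eq.~\eqref{eq:dual}. Otherwise $\ov S$ corresponds to $s$ distinct rows of $Z^0$. Let $S_0$ be the set of the other $d_0+p$ rows. Then
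\begin{align*}
\Psi_U(S)=\ell\,(\Psi_{U^0}(S_0)+s)-s\ge\ell\,\Psi_{U^0}(S_0)\ge(1-4\eta)\frac{sd}{p},
\end{align*}
where the first step applies Eq.~\eqref{eq:dual} to both pools, the second uses $\ell\ge1$, and the third uses Lemma~\ref{lem:gaussian} and the bound on $\ell d_0$. Lemma~\ref{lem:bayes} now gives $\RR(d,k)\ge(1-5\eta)d/p$.

\emph{Part 2.} Let $x=d/\eps$ and $p=\lfloor(1-6x^{-1/5})x\rfloor$. For large $x$, Part 1 applies and $5p^{-1/5}<6x^{-1/5}$. Hence
\begin{align*}
\RR(d,d+p)>(1-6x^{-1/5})\,d/p\ge d/x=\eps .
\end{align*}
Since $\RR(d,k)$ is nonincreasing in $k$, we get $k^*(d,\eps)\ge d+p+1$. We choose $c_0$ large enough for both parts.

\emph{Part 3.} These two cases are known, and we include them for completeness. The case $d=1$ is Eq.~\eqref{eq:block}. For $k=d$, use the simplex example of \cite{dw18}: take $n=d+1$, and let every entry of $Z$ equal $1/\sqrt{d+1}$. By Eq.~\eqref{eq:dual}, every $d$-set has $\Psi_U(S)=d$, and Lemma~\ref{lem:bayes} applies.
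\end{proof}

\begin{thebibliography}{DCMW19}

\bibitem[AB13]{ab13}
H.~Avron and C.~Boutsidis.
Faster subset selection for matrices and applications.
\emph{SIAM J. Matrix Anal. Appl.}, 34(4), 2013.

\bibitem[BBC20]{bbc20}
A.~Belhadji, R.~Bardenet, and P.~Chainais.
Kernel interpolation with continuous volume sampling.
In \emph{ICML}, 2020.

\bibitem[Bla56]{bla56}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific J. Math.}, 6(1), 1956.

\bibitem[Bor26]{bor26}
E.~Borodow.
The value of labels in data selection for least squares.
arXiv:2611.28169, 2026.

\bibitem[BSS12]{bss12}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
\emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem[CD23]{cd23}
A.~Chkifa and M.~Dolbeault.
Randomized least-squares with minimal oversampling and interpolation in general spaces.
arXiv:2306.07435, 2023.

\bibitem[CP19]{cp19}
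Xue Chen and E.~Price.
Active regression via linear-sample sparsification.
In \emph{COLT}, 2019.

\bibitem[CSS$^+$23]{cssyz23}
Xiang Chen, Z.~Song, B.~Sun, J.~Yin, and D.~Zhuo.
Query complexity of active learning for function family with nearly orthogonal basis.
arXiv:2306.03356, 2023.

\bibitem[DCMW19]{dcmw19}
M.~Derezi\'nski, K.~L. Clarkson, M.~W. Mahoney, and M.~K. Warmuth.
Minimax experimental design: Bridging the gap between statistical and worst-case approaches to least squares regression.
In \emph{COLT}, 2019.

\bibitem[DR10]{dr10}
A.~Deshpande and L.~Rademacher.
Efficient volume sampling for row/column subset selection.
In \emph{FOCS}, 2010.

\bibitem[DRVW06]{drvw06}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
Matrix approximation and projective clustering via volume sampling.
\emph{Theory of Computing}, 2, 2006.

\bibitem[DS01]{ds01}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
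In \emph{Handbook of the Geometry of Banach Spaces}, volume~1. North-Holland, 2001.

\bibitem[DW18]{dw18}
M.~Derezi\'nski and M.~K. Warmuth.
Reverse iterative volume sampling for linear regression.
\emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem[DWH18]{dwh18}
M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu.
Leveraged volume sampling for linear regression.
In \emph{NeurIPS}, 2018.

\bibitem[DWH22]{dwh22}
M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu.
Unbiased estimators for random design regression.
\emph{J. Mach. Learn. Res.}, 23(167), 2022.

\bibitem[GS12]{gs12}
V.~Guruswami and A.~K. Sinop.
Optimal column-based low-rank matrix reconstruction.
In \emph{SODA}, 2012.

\bibitem[HLP52]{hlp52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}.
Cambridge University Press, second edition, 1952.

\bibitem[KO26]{ko26}
I.~Kozyrev and A.~Osinsky.
Subset selection for matrices by volume sampling.
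arXiv:2610.08576, 2026.

\bibitem[KU26]{ku26}
D.~Krieg and M.~Ullrich.
Approximation of functions: Optimal sampling and complexity.
arXiv:2602.02066, 2026.

\bibitem[LM00]{lm00}
B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
\emph{Ann. Statist.}, 28(5), 2000.

\bibitem[LS18]{ls18}
Y.~T. Lee and H.~Sun.
Constructing linear-sized spectral sparsification in almost-linear time.
\emph{SIAM J. Comput.}, 47(6), 2018.

\bibitem[TBUA23]{tbua23}
N.~Tremblay, S.~Barthelm\'e, K.~Usevich, and P.-O. Amblard.
Extended L-ensembles: A new representation for determinantal point processes.
\emph{Ann. Appl. Probab.}, 33(1), 2023.

\bibitem[Tro12]{tro12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12(4), 2012.

\bibitem[WL26]{wl26}
Z.~Wang and M.~Li.
Protected unbiased sparsification: A sharp Loewner curve.
arXiv:2611.15247, 2026.

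\end{thebibliography}

\end{document}
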